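\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ee}{\mathrm e}

\begin{document}

\title{Optimality of Individual Testing among Monotone Tests\\
of Bounded Order in the Linear Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aldridge proved that nonadaptive group testing at constant prevalence $p$ cannot
have vanishing error probability with fewer tests than items. We prove this for
a much wider class of tests. For $p\le1/2$, each test may be any monotone function
of any number of items, provided that every positive outcome is explained by at
most $r$ defectives, where $r$ is fixed. Standard group testing is the case $r=1$.
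Under one further condition on the tests, which cannot be omitted, the result holds
at every prevalence and for dependent items. We also show that, for small $p$,
halving the number of tests on $n$ items first becomes possible at
$r=\Theta(\log\log n)$.
\end{abstract}

\section{Introduction}

In group testing, an unknown subset of $n$ items is defective, and we try to
identify it exactly from $T$ tests. A standard test selects a pool of items and
reports whether the pool contains a defective \cite{dorfman}. We study
\emph{nonadaptive} testing, where all tests are fixed before any outcome is seen,
in the \emph{linear regime}, where the prevalence $p$ does not depend on $n$.

Testing the items one by one takes $n$ tests. Aldridge \cite{aldridge} showed that
standard tests cannot save even one of these: if items are defective independently
and $T<n$, the error probability is at least some $\epsilon(p)>0$. We ask whether
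a more sophisticated kind of test could do better.

Call a test \emph{monotone} if adding defectives never turns a positive outcome
negative. It has \emph{order at most $r$} if, whenever it is positive, some set of
at most $r$ of the defectives would make it positive on their own. Equivalently,
it is a monotone DNF formula of width at most $r$. Examples include:
\begin{itemize}
\item \emph{Standard tests}, which are exactly the tests of order $1$.
\item \emph{Threshold tests} \cite{damaschke}, with a threshold of at most $r$
chosen separately for each test, on pools of any size.
\item \emph{Arbitrary monotone rules} on pools of at most $r$ items, and the OR
of any number of such rules.
\end{itemize}
An item is \emph{necessary} for a test if the test is negative whenever that item
is nondefective. For $0<p\le1/2$, a prior is \emph{$p$-uncertain} if, given the
statuses of all other items, each item is defective with probability in $[p,1-p]$.

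\begin{theorem}\label{main}
Consider any nonadaptive design of $T<n$ monotone tests of order at most $r$,
with any decoder.
\begin{enumerate}
\item[(a)] If items are defective independently with probability $p\in(0,1/2]$,
then the error probability is at least a constant $\epsilon(p,r)>0$.
\item[(b)] If the prior is $p$-uncertain, and every test that has a necessary item
involves at most $w$ items, then the error probability is at least
$\exp(-Cp^{-r})$, where $C=C(r,w)$. This also holds for $T=n$, unless every item
is tested individually.
\end{enumerate}
\end{theorem}

An independent prior of prevalence $p$ is $\min\{p,1-p\}$-uncertain, so Aldridge's
theorem is contained in the case $r=w=1$ of part (b). Threshold tests and rules on
pools of at most $r$ items satisfy the condition of (b) with $w=r$.

The strongest earlier converses of this kind that we know of concern particular
tests. For standard tests, Bay, Price and Scarlett \cite{BPS}, building on
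\cite{aldridge,CGHL}, showed that the error probability tends to $1$ when
$T\le(1-\eta)n$, even if $p$ tends slowly to $0$. For a single fixed threshold of
at least $2$, where individual tests are unavailable, van der Hofstad, M\"uller and
Riddlesden \cite{HMR} showed that order $n\log n$ tests are needed, assuming bounded
pools and at most $\log^4n$ tests per item. Selectable thresholds are studied in
\cite{TMS} for sublinearly many defectives. As \cite{HMR} points out, the obstacle
beyond standard tests is that being disguised is no longer an increasing event, so
the FKG inequality does not apply to it.

Our second result locates the order at which pooling starts to help. Its first part
extends the linear-regime strong converse of \cite{BPS} to tests of growing order
and to dependent items.

\begin{theorem}\label{growing}
(a) Fix $p\in(0,1/2]$, $\eta\in(0,1)$ and
$0<\kappa<1/\log\max\{1/p,64/\eta^2\}$. With a $p$-uncertain prior and
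$T\le(1-\eta)n$ monotone tests of order at most $\kappa\log\log n$, the error
probability tends to $1$.

(b) There are absolute constants $c,\beta>0$ with the following property. For
independent items of prevalence $p<c$, any $r\ge1$ and any $n\ge p^{-2r}$, some
design of $T\le n/2$ monotone tests of order at most $r$ has error probability at
most $2n\exp(-(c/p)^r)$. It satisfies the condition of Theorem~\ref{main}(b) with
$w=\beta r$.
\end{theorem}

For fixed small $p$, the least order at which $n/2$ tests give vanishing error
therefore lies between
\[
 (1-o(1))\frac{\log\log n}{\log(1/p)}
 \qquad\text{and}\qquad
 (1+o(1))\frac{\log\log n}{\log(c/p)}.
\]
Taking $n=\lceil p^{-2r}\rceil$ also shows that the exponent $p^{-r}$ in
Theorem~\ref{main}(b) has the right order as $p\to0$, for fixed $r$ and
$w\ge\beta r$.

Finally, the restriction on $p$ in Theorem~\ref{main}(a) and the condition on
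necessary items in Theorem~\ref{main}(b) cannot simply be removed.

\begin{theorem}\label{counter}
For independent items of prevalence $p\in(7/8,1)$, there are designs of $n-1$
monotone tests of order at most $3$ whose error probability tends to $0$.
\end{theorem}

\section{Definitions and notation}

Logarithms are natural, $q=1-p$, and $h$ is the binary entropy function. The
defective set is $K\subseteq[n]$. We abbreviate $K\cup\{i\}$ and $K\setminus\{i\}$
to $K+i$ and $K-i$.

\begin{definition}
A \emph{test} $t$ is a monotone function $f_t\colon2^{[n]}\to\{0,1\}$, with outcome
$Y_t=f_t(K)$. Constant tests are always discarded. A \emph{witness} is a minimal
set on which $f_t=1$, and the \emph{pool} is the union of the witnesses. Thus the
order is the largest size of a witness, and an item is necessary if it lies in
every witness. An \emph{individual test} has a single witness, of size $1$.

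A decoder produces an estimate $\hat K$ from the outcomes $Y=(Y_t)$. Its
\emph{error probability} is $\PP(\hat K\ne K)$, where $\PP$ includes the randomness
of $K$.
\end{definition}

Write $\PP_u$ and $\EE_u$ for the independent prior of prevalence $u$, and put
$\theta_t(u)=\PP_u(Y_t=1)$. A $p$-uncertain prior stays $p$-uncertain when some
items are revealed. By revealing items one at a time, we see that it gives any
prescribed statuses of $j$ items a probability in $[p^j,q^j]$. By the same
coupling, it gives every increasing event at least its $\PP_p$-probability.

\begin{definition}
Test $t$ \emph{exposes} item $i$ if $f_t(K+i)\ne f_t(K-i)$. Let $N_i=N_i(K)$ count
the tests exposing $i$. The item is \emph{totally disguised} if $N_i=0$. Put
\[
 s_i=\int_0^1\EE_uN_i\,du,\qquad
 a_i=\int_0^1\PP_u(N_i=0)\,du,\qquad
 b_i=\int_0^1\EE_u(N_i-1)^+\,du,
\]
so that $s_i=1-a_i+b_i$. We call $s_i$ the \emph{load} of $i$.
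\end{definition}

The load is the sum of the item's Shapley values in the tests. Since $N_i$ does not
depend on the status of $i$, every $p$-uncertain prior satisfies, as in
\cite{aldridge},
\begin{equation}\label{err}
 \PP(\mathrm{error})\ge p\,\PP(N_i=0).
\end{equation}

We use three standard facts from \cite[Chapter 2]{grimmett}. The FKG inequality
says that increasing events are positively correlated under a product measure.
Russo's formula says that
\begin{equation}\label{russo}
 \theta_t'(u)=\sum_i\PP_u(t\text{ exposes }i),
 \qquad\text{and hence}\qquad \sum_is_i=T.
\end{equation}
Lastly, \cite[Theorem 2.38]{grimmett}, applied to the nondefective items, says that
for a decreasing event $D$ and $0<v\le u<1$,
\begin{equation}\label{power}
 \PP_u(D)\le\PP_v(D)^{\log(1-u)/\log(1-v)}.
\end{equation}
The exponent is at least $k$ if $k$ is a positive integer with $u\ge kv$.

From now on all tests have order at most $r$. An \emph{$r$-event} is an increasing
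event whose minimal sets have size at most $r$. Fixing the statuses of some items
turns an $r$-event into an $r$-event on the others.

\begin{lemma}\label{decomp}
For each item $i$ there are finitely many pairs $(U_\omega,B_\omega)$ such that
\begin{equation}\label{sum}
 N_i(K)=\sum_\omega\mathbf 1[U_\omega\subseteq K,\ K\notin B_\omega].
\end{equation}
Here $U_\omega\subseteq[n]-i$ has size at most $r-1$, and $B_\omega$ is an $r$-event
that does not depend on the items of $U_\omega+i$. With
$d_\omega(u)=1-\PP_u(B_\omega)$, we have
\begin{equation}\label{mass}
 \sum_\omega d_\omega(v)\le r s_i v^{-r}\qquad(0<v\le1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
List the witnesses of each test, putting those that avoid $i$ first. The test
exposes $i$ exactly when $K+i$ contains a witness and the first such witness
contains $i$. For each test and each of its witnesses $W\ni i$, take
$U_\omega=W-i$, and let $B_\omega$ be the event that $K\cup W$ contains an earlier
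witness of that test. This gives \eqref{sum}. As $d_\omega$ is nonincreasing,
$s_i\ge\sum_\omega d_\omega(v)\int_0^vu^{r-1}\,du$, which is \eqref{mass}.
\end{IEEEproof}

Note that $B_\omega$ is nonempty if $i$ is not necessary for the corresponding test.

\begin{lemma}\label{fkg}
Define the linear functional $\Phi(d)=2d(p)+2r\int_p^1d(u)\,du/u$. For any nonempty
$r$-events $B_\omega$, with $d_\omega(u)=1-\PP_u(B_\omega)$,
\[
 \PP_p\Big(\bigcap_\omega B_\omega\Big)\ge\exp\Big(-\sum_\omega\Phi(d_\omega)\Big).
\]
\end{lemma}

\begin{IEEEproof}
By FKG it suffices to treat one event $B$. If $d(p)\le1/2$, then
$-\log\PP_p(B)\le2d(p)$. Otherwise, since $d(1)=0$, there is $u>p$ with $d(u)=1/2$.
Retaining each item of a $\PP_u$-sample with probability $p/u$ shows that
$\PP_p(B)\ge\frac12(p/u)^r$. Since $d\ge1/2$ on $[p,u]$, we have
$\log2+r\log(u/p)\le\Phi(d)$.
\end{IEEEproof}

For $p\le1/2$ we record that
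\begin{equation}\label{phi}
 \Phi(u\mapsto u^{-r})\le4p^{-r},\qquad \Phi(1)\le5r\log(1/p).
\end{equation}

The next lemma confines the nonmonotone part of being disguised to a few items.

\begin{lemma}\label{core}
Fix an item $i$. Let $0<v<u<1$, let $1<\alpha\le\log(1-u)/\log(1-v)$, let $\tau>0$,
and suppose that $\sum_\omega d_\omega(v)\le M$. There are a set $J\subseteq[n]-i$
with $|J|\le rM/\tau$ and a family of \emph{good} sets, of $\PP_u$-probability at
least $\PP_u(N_i=0)-M\tau^{\alpha-1}$, with the following property. If $S$ is good,
$K\cap J=S\cap J$, and $K$ lies in every $B_\omega$ in which $S$ lies, then
$N_i(K)=0$. In particular, $N_i([n]\setminus(J\setminus S))=0$.
\end{lemma}

\begin{IEEEproof}
Let $J$ be the union of the $U_\omega$ with $d_\omega(v)\ge\tau$. Call $S$ good if
$N_i(S)=0$ and $S\in B_\omega$ whenever $U_\omega\not\subseteq J$. For these
$\omega$, \eqref{power} gives $d_\omega(u)\le\tau^{\alpha-1}d_\omega(v)$, and the
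probability bound follows. If $S$ is good and $S\notin B_\omega$, then
$U_\omega\subseteq J$ and $U_\omega\not\subseteq S$, so $U_\omega\not\subseteq K$.
Hence every term of \eqref{sum} vanishes at $K$.
\end{IEEEproof}

We can now transfer disguise from an average prevalence to the true prior. For
$0<\delta<1$, put
\[
 \Lambda(\delta)=8r\delta^{-2}p^{-r}+r^3(2/\delta)^{2r+3}\log(1/p).
\]

\begin{lemma}\label{transfer}
If $s_i\le1/\delta$ and $a_i\ge2\delta$, then $\PP(N_i=0)\ge\ee^{-\Lambda(\delta)}$
for every $p$-uncertain prior.
\end{lemma}

\begin{IEEEproof}
Choose $u\in[\delta,1)$ with $\PP_u(N_i=0)\ge\delta$. By \eqref{mass},
Lemma~\ref{core} applies with $v=\delta/2$, $\alpha=2$, $M=(r/\delta)(2/\delta)^r$
and $\tau=\delta/(4M)$. Then $|J|\le\frac12r^3(2/\delta)^{2r+3}$, and a
$\PP_u$-sample $S$ is good with probability at least $3\delta/4$.

Let $d^S_\omega(z)=\PP_z(K\notin B_\omega\mid K\cap J=S\cap J)$. Its average over
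$S$ is the probability of a decreasing event under a product measure whose
marginals are at least $\min\{z,\delta\}$. So the average of
$\sum_\omega d_\omega^S(z)$ is at most $(r/\delta)(z^{-r}+\delta^{-r})$. By
\eqref{phi} and Markov's inequality with exceptional probability $\delta/2$, some
good $S$ has
\[
 \sum_\omega\Phi(d_\omega^S)\le8r\delta^{-2}p^{-r}+10r^2\delta^{-r-2}\log(1/p).
\]
Under the true prior, $K\cap J=S\cap J$ has probability at least $p^{|J|}$. Given
this event, each $B_\omega$ containing $S$ is a nonempty $r$-event on the remaining
items, and their intersection is increasing. Lemmas~\ref{fkg} and~\ref{core} give
\[
 \PP(N_i=0)\ge p^{|J|}\exp\Big(-\sum_\omega\Phi(d^S_\omega)\Big)
 \ge\ee^{-\Lambda(\delta)},
\]
where we used $10r^2\delta^{-r-2}\le\frac12r^3(2/\delta)^{2r+3}$.
\end{IEEEproof}

Our last lemma is a form of DNF sparsification \cite{GMR,LWZ}. The idea of ranking
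witnesses by how often they come first, used here and in Lemma~\ref{core}, appears
in the work of Lovett, Wu and Zhang \cite{LWZ}.

\begin{lemma}\label{sparse}
For each integer $k\ge1$, every test has a family of at most $2(k/p)^r$ \emph{main}
witnesses such that, under any $p$-uncertain prior, $K$ contains a witness but no
main witness with probability at most $2^{1-k}(k/p)^r$.
\end{lemma}

\begin{IEEEproof}
List the witnesses, and let $D_W$ be the decreasing event that $K\cup W$ contains
no witness earlier than $W$. Put $v=p/k$. The events $\{W\subseteq K\}\cap D_W$ are
disjoint, so $\sum_W\PP_v(D_W)\le v^{-r}$. Call $W$ main if $\PP_v(D_W)\ge1/2$. For
every other $W$, \eqref{power} gives
$\PP(D_W)\le\PP_p(D_W)\le2^{1-k}\PP_v(D_W)$. Now sum over these $W$.
\end{IEEEproof}

\section{Proof of main theorem}

The idea is to let the prevalence rise from $0$ to $1$. Along the way, $n$ items
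become defective, while each test changes its outcome only once. If tests are in
short supply, some items must change unnoticed. We prove part (b) first, as it uses
this idea most directly.

\begin{IEEEproof}[Proof of Theorem~\ref{main}(b)]
Assume that $T\le n$ and that the set $V$ of items with no individual test has size
$m\ge1$. The set $\mathcal T$ of nonindividual tests has size at most $m$, and only
these tests can expose items of $V$. By \eqref{russo}, $\sum_{i\in V}s_i\le m$.

Put $\delta=1/(50rw)$ and $\Lambda=\Lambda(\delta)$. We show that the error
probability is at least $p\ee^{-\Lambda}$, which suffices. Call $i\in V$
\emph{light} if $s_i\le1/\delta$. All but at most $\delta m$ items of $V$ are light.

\emph{Case 1: some light item has $a_i\ge2\delta$.} Apply Lemma~\ref{transfer} and
\eqref{err}.

\emph{Case 2: some light item is necessary for no test.} All its events $B_\omega$
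are nonempty. By \eqref{mass}, \eqref{phi} and Lemma~\ref{fkg}, they all hold with
probability at least $\exp(-4rp^{-r}/\delta)\ge\ee^{-\Lambda}$. The item is then
totally disguised, and \eqref{err} applies.

\emph{Case 3: two light items $i,j$ are necessary for the same test $t$, and neither
is necessary for any other.} Let $E$ be the event that $i,j\in K$ and that all the
events $B_\omega$ of $i$ and of $j$ arising from tests other than $t$ hold. As in
Case 2, $\PP(E)\ge p^2\exp(-8rp^{-r}/\delta)\ge\ee^{-\Lambda}$. For $K\in E$, the
sets $K-i$ and $K-j$ give identical outcomes: $t$ is negative on both, and every
other test has the same outcome as on $K$. Each of the two sets has at least $p$
times the probability of $K$, and different $K$ give disjoint pairs. So the error
probability is at least $p\,\PP(E)$.

Suppose that none of these cases occurs. Then $\sum_Va_i\le3\delta m$. Since
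$s_i=1-a_i+b_i$, we also have $\sum_Vb_i\le3\delta m$. An item necessary for two
tests is exposed by both whenever a certain set of at most $2r-2$ other items is
defective, so it has $b_i\ge1/(2r)$. Hence $V$ has at most $6r\delta m$ such items.

It follows that at least $(1-7r\delta)m$ light items are necessary for exactly one
test. These tests are distinct and belong to $\mathcal T$. Each has a pool of size
at most $w$, and is positive only if its necessary item and some other item of the
pool are defective. So each has $\theta_t(u)\le wu^2$. At most $7r\delta m$ other
tests lie in $\mathcal T$. By \eqref{russo},
\[
 (u-3\delta)m\le\sum_{i\in V}\int_0^u\EE_zN_i\,dz
 \le\sum_{t\in\mathcal T}\theta_t(u)\le(wu^2+7r\delta)m.
\]
At $u=1/(2w)$ this gives $1/(4w)\le10r\delta=1/(5w)$, a contradiction.
\end{IEEEproof}

Part (a) must also handle tests such as ``item $i$ is defective, and so is some item
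of the large set $S$''. Such a test is almost individual, but on rare occasions it
exposes all of $S$, and a design may contain a huge number of them. We use entropy
to show that, for $p<1/2$, these occasions are too costly to be useful. Entropy
bounds for standard tests in the linear regime appear in \cite{AJM}.

\begin{IEEEproof}[Proof of Theorem~\ref{main}(a)]
For $p=1/2$ there are at most $2^{n-1}$ outcomes for $2^n$ equally likely sets, so
the error probability is at least $1/2$. Let $p<1/2$ and $\lambda=\log(q/p)>0$, and
write $\mu(K)=p^{|K|}q^{n-|K|}$.

Suppose that the error probability is at most $\epsilon$. We reach a contradiction
when $\epsilon$ is small enough in terms of $p$ and $r$. Below, $c$ and $C$ are
positive constants that may change from line to line. All constants depend only on
$p$ and $r$, and never on $\epsilon$.

We may take the decoder to be deterministic. Let $G$ be the event that it succeeds.
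Write $\PP'$, $\EE'$ and $H'$ for probability, expectation and entropy given $G$.
The outcomes determine $K$ on $G$, so
\begin{equation}\label{ent}
 H'(Y)=H'(K)=\EE'[-\log\mu(K)]+\log\PP(G)\ge\EE'[-\log\mu(K)]-2\epsilon.
\end{equation}

Choose a maximal matching of tests $t$ to items $i(t)$ that are necessary for them.
Let $m$ be the number of unmatched items. Then $m\ge n-T\ge1$, and fewer than $m$
tests are unmatched. A matched test \emph{misses} if $i(t)\in K$ but $Y_t=0$. Put
$\sigma_t=\PP'(t\text{ misses})$ and $\ell_t=\log(1/\sigma_t)\in[0,\infty]$. Sums
involving $\sigma_t$ run over matched tests.

\emph{Step 1: there are few misses.}
Let $\mathcal B$ be any set of matched tests. Obtain $K'$ from $K$ by deleting
$i(t)$ for every $t\in\mathcal B$ that misses. For $t\in\mathcal B$ we have
$Y_t=\mathbf 1[i(t)\in K']$, so
$H'(Y)\le H'(K')+\sum_{t\notin\mathcal B}H'(Y_t\mid K')$. Gibbs' inequality gives
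\[
 H'(K')\le\EE'[-\log\mu(K')]=\EE'[-\log\mu(K)]-\lambda\sum_{t\in\mathcal B}\sigma_t.
\]
Combining these with \eqref{ent},
\begin{equation}\label{kraft}
 \lambda\sum_{t\in\mathcal B}\sigma_t\le2\epsilon+\sum_{t\notin\mathcal B}H'(Y_t\mid K').
\end{equation}
Taking $\mathcal B$ to be all matched tests yields
\begin{equation}\label{few}
 \sum_t\sigma_t\le Cm.
\end{equation}

\emph{Step 2: rare misses contribute little.}
Let $F(L)=\sum_{\ell_t>L}\sigma_t$, and let $L^*$ be the least $L\ge0$ with
$\lambda F(L)\le4\epsilon$. We claim that
\begin{equation}\label{logmoment}
 \sum_{\ell_t\le L^*}\sigma_t\ell_t\le Cm.
\end{equation}
Fix $0\le L<L^*$ and take $\mathcal B=\{t:\ell_t>L\}$. Each item is deleted with
$\PP'$-probability at most $\ee^{-L}$. Apply Lemma~\ref{sparse} with
$k=\lceil2L\rceil+1$. If $f_t(K')\ne Y_t$, then either $K$ contains a witness but no
main witness, or an item of a main witness was deleted. So for every test,
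\[
 \PP'(f_t(K')\ne Y_t)\le\nu:=C(1+L)^r\ee^{-L}.
\]
Put $\gamma=1/(2r)$. The inequality $\log(1+x)\le x^s/s$, valid for $0<s\le1$, gives
for $x,y\ge0$
\[
 (x+y)\,h\Big(\frac x{x+y}\Big)
 =x\log\Big(1+\frac yx\Big)+y\log\Big(1+\frac xy\Big)
 \le\frac2\gamma\,x^{1-\gamma}y^\gamma.
\]
Hence $H'(Y_t\mid K')\le C\nu^\gamma$ for unmatched $t$. For matched
$t\notin\mathcal B$, the set $K'$ determines $Y_t$ unless $i(t)\in K'$ and
$f_t(K')=0$. The part of this event with $Y_t=0$ has $\PP'$-probability $\sigma_t$,
and the part with $Y_t=1$ has $\PP'$-probability at most $\nu$. So
$H'(Y_t\mid K')\le C\sigma_t^{1-\gamma}\nu^\gamma$.

Since $2\epsilon<\lambda F(L)/2$, inequality \eqref{kraft} becomes
\[
 F(L)\le C\sqrt{1+L}\;\ee^{-\gamma L}\Big(m+\sum_{\ell_t\le L}\sigma_t^{1-\gamma}\Big).
\]
Integrating over $0\le L<L^*$ and using $\ee^{-\gamma\ell_t}=\sigma_t^\gamma$, we get
\[
 \sum_{\ell_t\le L^*}\sigma_t\ell_t\le Cm+C\sum_{\ell_t\le L^*}\sigma_t\sqrt{1+\ell_t}.
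\]
As $C\sqrt{1+\ell}-\ell/2$ is bounded above, \eqref{few} now gives
\eqref{logmoment}.

Let $G^*$ be the event that $G$ holds and no test with $\ell_t>L^*$ misses. By the
choice of $L^*$, we have $\PP(G^*)\ge1-C\epsilon$.

\emph{Step 3: there are few exposures.}
Let $N_i^\circ$ count the tests exposing $i$, apart from any test matched to $i$.
We claim that
\begin{equation}\label{exposures}
 \sum_i\EE\big[N_i^\circ\,\mathbf 1[i\notin K]\,\mathbf 1_{G^*}\big]\le Cm.
\end{equation}
A test exposes at most $r$ defective items, and exposure of an item is independent
of its status. So each unmatched test contributes at most $r/p$.

A matched test $t$ exposes a nondefective item other than $i(t)$ only when it
misses. On $G^*$ this requires $\ell_t\le L^*$. For such $t$, let
$E=G\cap\{t\text{ misses}\}$, so that $\sigma_t/2\le\PP(E)\le\sigma_t$. We use the
random ordering argument of Paturi, Pudl\'ak and Zane \cite{PPZ}. Reveal the items
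in some order, and call an item \emph{forced} if it would complete a witness of $t$
together with the defectives already revealed. On $E$, forced items are
nondefective. The chain rule for the relative entropy of $\PP(\cdot\mid E)$ with
respect to $\PP$ therefore gives
\[
 \log\frac1{\PP(E)}\ge\log\frac1q\cdot\EE[\text{number of forced items}\mid E].
\]
In a uniformly random order, an exposed nondefective item is forced with probability
at least $1/r$. Since $\log(1/q)\ge p$, test $t$ contributes at most
$(r/p)\sigma_t(\ell_t+1)$. Summing with \eqref{few} and \eqref{logmoment} proves
\eqref{exposures}.

\emph{Step 4: many items can be disguised using few nondefectives.}
We claim that at least $cm$ items $i$ have a set $Z\subseteq[n]-i$ with
\begin{equation}\label{top}
 |Z|\le C\qquad\text{and}\qquad N_i([n]\setminus Z)=0.
\end{equation}
An item that is necessary for no test satisfies \eqref{top} with $Z=\varnothing$.
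So we may assume that at least $m/2$ unmatched items are necessary for some test.
By maximality, all such tests are matched. A test has at most $r$ necessary items,
so the set $\mathcal A$ of matched tests with at least two necessary items has size
at least $m/(2r)$. These tests have $\theta_t(p)\le p^2$.

For matched $t$, let $\rho_t=\PP(t\text{ misses})=p-\theta_t(p)$. Call $t$
\emph{negligible} if it is matched and $\rho_t<\sqrt\epsilon$. Let $\mathcal R$
consist of all other tests, so that $\mathcal A\subseteq\mathcal R$. A matched
$t\in\mathcal R$ has $\sigma_t\ge\rho_t-\epsilon\ge\rho_t/2$. By \eqref{few},
\begin{equation}\label{rho}
 \sum_{t\in\mathcal R\text{ matched}}\rho_t\le Cm,
 \qquad|\mathcal R|\le Cm/\sqrt\epsilon.
\end{equation}

Let $Q$ be the product distribution on outcomes under which tests in $\mathcal A$
are positive with probability $p^2$, and all others with probability $p$. By
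\eqref{ent} and Gibbs' inequality, $\EE'[\log Q(Y)-\log\mu(K)]\le2\epsilon$. Expand
the left side into one term for each test and one for each item. For negligible $t$,
the terms of $t$ and $i(t)$ sum to $\lambda\mathbf 1[t\text{ misses}]\ge0$, and we
drop them. At most $2|\mathcal R|+m$ bounded terms remain, so replacing $\EE'$ by
$\EE$ changes their sum by at most $C\sqrt\epsilon\,m$.

Under $\EE$, each item term is $h(p)$. Each test term is
$-h(p)-\lambda(\theta_t(p)-p)$, with the following addition when $t\in\mathcal A$:
\[
 \theta_t(p)\log p+(1-\theta_t(p))\log(1+p)\ge p^2\log p+(1-p^2)\log(1+p)>0.
\]
(The middle expression is the relative entropy of Bernoulli$(p^2)$ with respect to
Bernoulli$(p)$.) There are more item terms than test terms. So for small $\epsilon$
there is a constant $c_1>0$ with
\[
 \sum_{t\in\mathcal R}(\theta_t(p)-p)\ge c_1m.
\]

Form a modified design by replacing each negligible $t$ with an individual test of
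$i(t)$. Let $\tilde N_i$ count exposures in this design, and put
$\delta_i=\int_p^1(1-\EE_u\tilde N_i)\,du\le q$. By \eqref{russo},
\[
 \sum_i\delta_i=(n-T)q+\sum_{t\in\mathcal R}(\theta_t(p)-p)\ge c_1m.
\]
Items matched to negligible tests have $\delta_i\le0$. If $i=i(t)$ with
$t\in\mathcal R$, then $t$ exposes $i$ outside the decreasing event $f_t(K+i)=0$,
which has $\PP_p$-probability $\rho_t/p$. By \eqref{power},
\[
 \delta_i\le\int_p^1(\rho_t/p)^{\log(1-u)/\log q}\,du.
\]
By dominated convergence, the right side is $o(\rho_t)$ as $\rho_t\to0$. In view of
\eqref{rho}, there is therefore a constant $c_2>0$ such that the items matched to
tests with $\rho_t<c_2$ contribute at most $c_1m/2$ to $\sum_i\delta_i$. Only
$m+Cm/c_2$ items can remain. Hence, for some constant $\delta>0$, at least $cm$
items have $\delta_i\ge\delta$.

Fix such an item. There is $u\in[p+\delta/2,1)$ with
$\PP_u(\tilde N_i=0)\ge\delta/2$. Put $v=p+\delta/4$. The decomposition \eqref{sum}
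for the modified design gives
\[
 1\ge\int_p^v\EE_z\tilde N_i\,dz\ge\frac\delta4\,p^r\sum_\omega d_\omega(v).
\]
Apply Lemma~\ref{core} with $M=4p^{-r}/\delta$, with
$\alpha=\log(1-p-\delta/2)/\log(1-v)$, and with a constant $\tau$ satisfying
$M\tau^{\alpha-1}<\delta/2$. A good set $S$ exists, and $Z=J\setminus S$ satisfies
\eqref{top} in the modified design.

It also does so in the original design. Indeed, suppose that a negligible test $t$
exposes $i$ at $[n]\setminus Z$. Then $i(t)\notin Z$, and $i(t)\ne i$ because
$\delta_i>0$. So $t$ misses whenever $i(t)$ is defective and all of $Z+i$ is
nondefective. This gives $\rho_t\ge pq^{|Z|+1}>\sqrt\epsilon$ for small $\epsilon$,
which is impossible.

\emph{Step 5: one of these items is often disguised.}
By \eqref{exposures} and $N_i\le N_i^\circ+1$, some item satisfying \eqref{top} has
$\EE[N_i\mathbf 1[i\notin K]\mathbf 1_{G^*}]\le C$. Let $\PP''$ be the product
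measure obtained by conditioning all of $Z+i$ to be nondefective. The conditioning
event has probability at least $c$, so for small $\epsilon$,
\begin{equation}\label{last}
 \EE''[N_i\mathbf 1_{G^*}]\le C,\qquad\PP''(G^*)\ge1-p^r/4.
\end{equation}
Under $\PP''$, only indices $\omega$ with $U_\omega\cap Z=\varnothing$ contribute to
\eqref{sum}. For these, \eqref{top} shows that $B_\omega$ is a nonempty $r$-event on
the unconditioned items, so $\PP''(B_\omega)\ge p^r$.

List these indices and divide them into consecutive groups. Close a group as soon as
the intersection of its events $B_\omega$ has $\PP''$-probability at most $1/2$. The
last group may be left open. By FKG, the intersection for every group has
probability at least $p^r/2$.

In a closed group, let $E_\omega$ be the event that $B_\omega$ is the first event of
the group to fail. These events are disjoint and have total probability at least
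$1/2$. Making the items of $U_\omega$ defective preserves $E_\omega$, so
$\PP''(E_\omega\cap\{U_\omega\subseteq K\})\ge p^r\PP''(E_\omega)$. Thus each closed
group contributes to $N_i$ with probability at least $p^r/2$, and does so on $G^*$
with probability at least $p^r/4$.

By \eqref{last}, there are at most $C$ groups. A final application of FKG gives
$\PP''(N_i=0)\ge(p^r/2)^C$. By \eqref{err}, the error probability is at least a
constant $c$ that does not depend on $\epsilon$. This is a contradiction once
$\epsilon<c$.
\end{IEEEproof}

\section{Limits of the main theorem}

For the strong converse we pick many items with disjoint neighbourhoods, following
\cite{CGHL,BPS}, and apply Lemma~\ref{transfer} to each.

\begin{IEEEproof}[Proof of Theorem~\ref{growing}(a)]
Let $r=\lfloor\kappa\log\log n\rfloor$ and $\delta=\eta/4$. The condition on
$\kappa$ gives $\Lambda(\delta)=o(\log n)$. Apply Lemma~\ref{sparse} with
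$k=\lceil2\log_2n\rceil$, noting that $(k/p)^r=n^{o(1)}$. If every test keeps only
its main witnesses, then the probability that any outcome changes is at most
$n^{-1+o(1)}$. So we may assume that all pools have size $n^{o(1)}$.

Let $\Gamma_i$ consist of $i$ and all items sharing a pool with $i$. Since
$\sum_i|\Gamma_i|\le n^{1+o(1)}$, only $o(n)$ items have $|\Gamma_i|>n^{1/10}$.
Reveal these to the decoder and condition on their statuses. What remains is a
$p$-uncertain prior on $n-o(n)$ items, with at most $(1-\eta)n$ tests of order at
most $r$, in which every $|\Gamma_i|\le n^{1/10}$.

By \eqref{russo}, at most $(1-\eta/2)n$ items have $s_i>1-\eta/2$. The others, of
which there are at least $\eta n/2-o(n)$, have $a_i\ge1-s_i\ge2\delta$. Each
$\Gamma_i$ meets at most $n^{1/5}$ of the sets $\Gamma_j$. So for large $n$ we can
greedily select at least $n^{3/4}$ such items with disjoint sets $\Gamma_i$.

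The event $N_i=0$ depends only on $\Gamma_i-i$. By Lemma~\ref{transfer}, it has
probability at least $\ee^{-\Lambda(\delta)}=n^{-o(1)}$ given all statuses outside
$\Gamma_i$. Hence the number $X$ of totally disguised selected items dominates a
binomial variable of mean $n^{3/4-o(1)}$.

Now reveal the unselected items, which determines which selected items are totally
disguised. Then reveal the selected items that are not. No pool contains two
selected items, so the outcomes give no further information about the remaining $X$
items. The success probability is at most $\EE q^X$, which tends to $0$.
\end{IEEEproof}

For the construction, we use a theorem of Alon and Hod \cite{AH}: there is an
absolute constant $A$ such that, for $1\le k\le b/2$, the subsets of $[b]$ of size
at most $k$ have an injective, order-preserving encoding by binary words of a common
length at most $Ak\log(b/k)$.

\begin{IEEEproof}[Proof of Theorem~\ref{growing}(b)]
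Fix an integer $\beta\ge2$ with $A\log\beta\le\beta/8$. Put $c=1/(50\ee\beta)$ and
$b=\beta r$. We divide items into blocks of size $b$. On each block, take the
encoding above with $k=r$, and use one test for each coordinate. That test is
positive if some set of at most $r$ defectives in the block has a $1$ in that
coordinate. These are at most $b/8$ tests of order at most $r$. They identify the
defectives of any block known to contain fewer than $r$.

Call an item \emph{flagged} if it is defective and its block contains at least $r$
defectives. It remains to find the flagged items. Being flagged is an $r$-event of
probability at most
\[
 \binom brp^r\le\pi:=(\ee\beta p)^r\le\frac1{50}.
\]
Choose a prime $g\in[1/(4\pi),1/(2\pi)]$. Form batches of $g^2$ blocks, and index
the blocks of a batch by the affine plane $\mathbb F_g^2$. We use a design of
Kautz--Singleton type \cite{KS}. For each $j\in[b]$ and each line in
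$\lfloor g/8\rfloor$ fixed parallel classes, test whether some block on the line has
its $j$th item flagged. These are at most $bg^2/8$ tests per batch. They have order
at most $r$ and no necessary item.

Declare an item flagged if all its line tests are positive. A false declaration
requires another flagged item on each of its lines. These events are independent,
and each has probability at most $g\pi\le1/2$. So the error probability is at most
\[
 n2^{-\lfloor g/8\rfloor}\le2n\,2^{-1/(32\pi)}\le2n\exp(-(c/p)^r).
\]
Complete batches use at most $n/4$ tests in total. Fewer than
$bg^2\le p^{-2r}/4\le n/4$ items are left over, and we test these individually.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{counter}]
Take the largest $d$ with $2^{2d+1}\le n$. Identify $2^{2d+1}-1$ items with the
binary words of length at most $2d$, viewed as a rooted tree. Call one further item
$*$, and test any remaining items individually. Define sets of items by
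\[
 A_{\mathrm{root}}=\{*\},\qquad A_{v0}=\{v\},\qquad A_{v1}=A_v\cup\{v\}.
\]
Let $z_v$ indicate that $v$ is nondefective, and let $x_v$ indicate that all of
$A_v$ is nondefective. Call $v$ \emph{active} if every proper ancestor $u$ has
$x_u=1$ or $z_u=1$.

For each node $v$ we use one test, which is negative exactly when $z_v=1$, or $v$ is
active and $x_v=1$. This makes $n-1$ tests in all. The test at $v$ is positive
exactly when $v$ is defective and, in addition, either some item of $A_v$ is
defective, or some proper ancestor $u$ and some item of $A_u$ are both defective. So
it is monotone, of order at most $3$.

The root is active. The children of a node are active exactly when that node is
active and its test is negative. Thus the outcomes show which nodes are active. The
test at an inactive node gives its status.

Suppose that no leaf is active. We recover $(x_v,z_v)$ at all active nodes, working
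towards the root. If the test at $v$ is positive, then $x_v=z_v=0$. Otherwise both
children are active, so we already know $x_{v0}=z_v$ and $x_{v1}=x_vz_v$. If
$z_v=1$, this gives $x_v$. If $z_v=0$, the negative outcome forces $x_v=1$. At the
root we obtain the status of $*$, and decoding succeeds.

Finally, split the $2d$ proper ancestors of a leaf into $d$ parent--child pairs. The
parent of $u$ lies in $A_u$, so the leaf can be active only if every pair contains a
nondefective. There are $4^d$ leaves, so the error probability is at most
$4^d(2q)^d=(8q)^d$, which tends to $0$.
\end{IEEEproof}

\section{Closing remarks}

For $p\le1/2$, the optimality of individual testing depends on just two features of
standard tests: they are monotone, and they have bounded order.
Theorem~\ref{growing}(b) shows that the second cannot be dropped. Nor can the first.
The $n-1$ tests that ask whether consecutive items have different statuses determine
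$K$ up to complementation, and for $p<1/2$ the smaller candidate is correct with
probability tending to $1$.

Our lower bounds also cover randomised designs, by conditioning on the design, and
noisy outcomes, since a decoder can simulate the noise. We have not optimised the
constants. For standard tests and independent items, the explicit bound in
\cite{aldridge} is numerically better than the one from Theorem~\ref{main}(b),
although both have an exponent of order $1/p$.

Two questions remain open. First, the conclusion of Theorem~\ref{main}(a) holds for
every $r$ when $p\le1/2$, and fails for $r=3$ when $p>7/8$. Does it fail for some
$r$ at every $p>1/2$? Second, Theorem~\ref{growing} places the order needed to halve
the number of tests at $\log\log n/(\log(1/p)+O(1))$ for small $p$. What is the
exact constant?

\end{document}
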